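# High-dimensional log-concave density estimation via contour complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a log-concave density on $\mathbb R^p$ when each of its super-level sets belongs to a known class of Vapnik–Chervonenkis dimension $V$. No symmetry is assumed, and the shape of these sets may change with the level. Provided that $p\le e^n$, we construct estimators with total variation risk $(V/n)^{2/5}$ and squared Hellinger risk $\min\{(V/n)^{2/3},p^{1/8}(V/n)^{3/4}\}$, up to universal constants and powers of $\log n$. In the worst case over such classes, both rates are minimax optimal up to logarithmic factors when $p\ge4$, $V\ge3$ and $n\ge V^9$. Thus the univariate total variation rate, known for densities whose contours are dilates of one given convex body, does not require symmetry, whereas the univariate Hellinger rate can fail without it. The proofs rest on the fact that, in any dimension, $O(k)$ contours determine a log-concave density to within $O(k^{-2})$ in total variation. We make no claim of computational efficiency.

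## 1 Introduction

Log-concavity is a convenient assumption for density estimation, but it gives little protection against high dimension. Let $\mathcal F_p$ denote the class of upper semi-continuous, log-concave densities on $\mathbb R^p$. Its minimax squared Hellinger risk is of order $n^{-4/5}$ when $p=1$. For fixed $p\ge2$ it is of order $n^{-2/(p+1)}$, up to logarithmic factors (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). It is therefore important to understand what further structure restores univariate behaviour.

Xu and Samworth (2019) found one such structure. Call the super-level sets of a density its *contours*. If the contours are dilates of a known convex body about a known centre, then maximum likelihood has squared Hellinger risk $O(n^{-4/5})$, and hence total variation risk $O(n^{-2/5})$, uniformly in $p$. The symmetry reduces the problem to a univariate one. When the body must be estimated, their guarantees weaken. For an unknown ellipsoid, for instance, their worst-case squared Hellinger bound is of order $p^{3/2}n^{-1/2}\log^3n$.

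This model imposes two things at once: each contour is simple, and all contours have the same shape. We ask what the first assumption achieves alone. Given a class $\mathcal C$ of convex subsets of $\mathbb R^p$, let
$$
\mathcal F(\mathcal C):=\bigl\{f\in\mathcal F_p:\ \{x:f(x)\ge u\}\in\mathcal C\text{ for every }u\in(0,\|f\|_\infty)\bigr\}.
$$
If $\mathcal C$ consists of ellipsoids, then the centre, orientation and eccentricity may all be unknown functions of the level. There is no longer a univariate sufficient statistic.

Suppose that $\mathcal C$ has Vapnik–Chervonenkis (VC) dimension at most $V$, and that $p\le e^n$. Our main result (Theorem 3) gives estimators which, up to powers of $\log n$, attain
$$
\mathbb E\,d_{\rm TV}\lesssim\Bigl(\frac Vn\Bigr)^{2/5}
\qquad\text{and}\qquad
\mathbb E\,d_{\rm H}^2\lesssim\min\biggl\{\Bigl(\frac Vn\Bigr)^{2/3},\ p^{1/8}\Bigl(\frac Vn\Bigr)^{3/4}\biggr\}\tag{1}
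$$
uniformly over $\mathcal F(\mathcal C)$. In total variation, the problem is thus essentially no harder than estimating a univariate log-concave density from $n/V$ observations.

In Theorem 6 we show that, in the worst case over $\mathcal C$, neither rate can be improved when $p\ge4$, $V\ge3$ and $n\ge V^9$. This includes the factor $p^{1/8}$ and the change of regime at $p\asymp(n/V)^{2/3}$. The Hellinger rate $n^{-4/5}$ can fail even when every contour belongs to one of just two known nested families.

Two geometric facts drive the upper bounds. In Section 2 we use the Brunn–Minkowski inequality to show that $O(\epsilon^{-1/2})$ contours determine a log-concave density to accuracy $\epsilon$. This does not suffice by itself. The log-density fluctuates on a scale as large as $p^{1/2}$, so in high dimensions there may be no observations near a given contour. In Section 3 we deal with this by decomposing most of the distribution into line segments, along which convexity carries information between distant levels.

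Estimation under complexity constraints on contours was studied by Polonik (1995, 1998), without log-concavity. Baraud and Birgé (2016) use VC properties of level sets to analyse $\rho$-estimators under shape constraints. Diakonikolas, Kane and Stewart (2017) and Carpenter et al. (2018) combine the VC inequality with polytopal approximations to the contours of a general log-concave density. Approximation of a univariate log-concave density by $O(\epsilon^{-1/2})$ log-affine pieces is known (e.g. Diakonikolas, Kane and Stewart, 2016), and Theorem 1 lifts it to all dimensions. Other routes to faster rates include piecewise log-affine structure (Feng et al., 2021) and independent components (Kubal, Campbell and Robeva, 2024).

**Notation.** We write $|A|$ for Lebesgue measure, $d_{\rm TV}(f,g):=\frac12\int|f-g|$ and $d_{\rm H}^2(f,g):=\int(f^{1/2}-g^{1/2})^2$. Unless stated otherwise, $c,C>0$ are universal constants that may change between appearances. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout Sections 2 and 3, $\mathcal C$ has VC dimension at most $V\ge1$ and $\mathcal F(\mathcal C)\ne\emptyset$.

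## 2 Contours of log-concave densities

### 2.1 Determining a density from few contours

For an integrable, upper semi-continuous, log-concave function $q$ and $t\in\mathbb R$, define
$$
K_t(q):=\{x:q(x)\ge e^{-t}\},\qquad m_q(t):=e^{-t}|K_t(q)|.
$$
We call $m_q$ the *profile* of $q$. It is a log-concave function on $\mathbb R$ with the same integral as $q$ (Lemma 7).

**Theorem 1.** *Let $f\in\mathcal F_p$ and let $k\ge2$ be an integer. There exist levels $t_0<\dots<t_J$, with $J\lesssim k$, having the following property. If $\delta\in[0,1]$ and $g\in\mathcal F_p$ satisfy*
$$
|K_{t_j}(f)\setminus K_{t_j}(g)|\le\delta\,|K_{t_j}(f)|\qquad\text{for }j=0,\dots,J,
$$
*then $d_{\rm TV}(f,g)\le\delta+Ck^{-2}$.*

**Remark.** The idea is to study the profile of $f\wedge g$. It is log-concave, so it cannot fall far below $m_f$ between well-chosen levels at which the two nearly agree.

### 2.2 Metric entropy below an envelope

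The next result bounds the entropy of $\mathcal F(\mathcal C)$ after truncation. Its logarithmic dependence on the mass $B$ of the envelope means that a very crude envelope will be enough.

**Proposition 2.** *Let $\tilde f\in\mathcal F_p$, $B\ge2$ and $F:=B\tilde f$, and let $k\ge2$ be an integer. Then $\mathcal F(\mathcal C)$ can be partitioned into at most $\exp\{CkV\log(Bk)\}$ cells such that any $g,g'$ in the same cell satisfy*
$$
\int|g\wedge F-g'\wedge F|\lesssim\frac1{k^2},\qquad
d_{\rm H}^2(g\wedge F,g'\wedge F)\lesssim\frac{p^{1/2}\log(Bk)}{k^3}.
$$

## 3 Risk bounds

### 3.1 Worst-case bounds

Our estimators split the sample, so we take the data to be $X_1,\dots,X_{2n}$, independent with density $f_0$, where $n\ge3$. Put
$$
\beta:=\frac{V\log^2n}{n}.
$$

**Theorem 3.** *Suppose that $p\le e^n$.*

*(i) There is an estimator $\hat f_n$ such that, for every density $f_0$ on $\mathbb R^p$,*
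$$
\mathbb E\,d_{\rm TV}(\hat f_n,f_0)\lesssim\inf_{f\in\mathcal F(\mathcal C)}d_{\rm TV}(f,f_0)+\beta^{2/5}.
$$

*(ii) There is an estimator $\check f_n$ such that, for every $f_0\in\mathcal F(\mathcal C)$,*
$$
\mathbb E\,d_{\rm H}^2(\check f_n,f_0)\lesssim\min\{\beta^{2/3},\,p^{1/8}\beta^{3/4}\}.
$$

Ellipsoids are defined by one quadratic inequality, so their VC dimension is at most $(p+1)(p+2)/2$. Polytopes with at most $M$ facets have VC dimension $O(Mp\log M)$ (Blumer et al., 1989). In both cases the bounds are trivial when $p>e^n$, so we obtain the following.

**Corollary 4.** *For every $p$, the conclusions of Theorem 3 hold with $\beta=p^2n^{-1}\log^2n$ when $\mathcal C$ is the class of ellipsoids. They hold with $\beta=Mp(\log M)n^{-1}\log^2n$ when $\mathcal C$ is the class of polytopes with at most $M$ facets.*

**Remark.** The first model contains skewed densities. For example, the balls with centre $a(t)$ and radius $r(t)>0$, for $t\ge0$, are the contours of a log-concave density whenever $r'\ge\|a'\|$ and $r''\le-\|a''\|$. The second model contains all densities proportional to $\exp\{-\max_{j\le M/2}\phi_j(a_j^\top x)\}$, with unknown vectors $a_j$ and unknown convex functions $\phi_j$.

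**Remark.** For ellipsoids, the squared Hellinger bound $(p^2n^{-1}\log^2n)^{2/3}$ improves on the worst-case bound of Xu and Samworth (2019) quoted above, and it holds over a larger model. Their estimator, however, is fast to compute and has better guarantees for smooth generators. Their analysis also covers positive definite images of a balanced convex body even when these do not form a VC class.

### 3.2 Construction of the estimators

Fix a countable set $\mathcal F_0\subseteq\mathcal F(\mathcal C)$ that is dense in total variation, and let $z:=4\log n$. For $f,g\in\mathcal F_0$, define
$$
S(f,g):=\frac1n\sum_{i=1}^n\Bigl(\mathbf 1\{g(X_i)>e^zf(X_i)\}-\mathbf 1\{f(X_i)>e^zg(X_i)\}\Bigr).
$$
The *pilot estimator* $\tilde f_n$ is the first minimiser of $f\mapsto\max_{g\in\mathcal F_0}S(f,g)$ in a fixed enumeration of $\mathcal F_0$. It exists because $S$ takes finitely many values. This min–max form is borrowed from $\rho$-estimation (Baraud, Birgé and Sart, 2017).

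**Proposition 5.** *Suppose that $p\le e^n$. For every density $f_0$ and every $f\in\mathcal F_0$,*
$$
\mathbb E\int(f-n^8\tilde f_n)_+\lesssim d_{\rm TV}(f,f_0)+\min\{\beta^{2/3},\,p^{1/2}\beta\}.
$$

Now apply Proposition 2 with $F:=n^8\tilde f_n$. Take one $g$ from each cell, and normalise $g\wedge F$ to be a density, replacing it by $\tilde f_n$ if its integral vanishes. The final estimator is selected from this finite list using $X_{n+1},\dots,X_{2n}$. The two parts of Theorem 3 differ only in the choice of $k$ and of the selection rule.

## 4 Minimax lower bounds

**Theorem 6.** *For each integer $d\ge3$ there exists $c_d>0$ with the following property. If $p\ge d+1$, $V\ge3$ and $n\ge V^{1+8/(d-2)}$, then there are classes $\mathcal C_1,\mathcal C_2$ of convex bodies in $\mathbb R^p$, each of VC dimension at most $V$, such that*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal F(\mathcal C_1)}\mathbb E\,d_{\rm TV}(\hat f,f_0)\ge c_d\Bigl(\frac Vn\Bigr)^{2/5}
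$$
*and*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal F(\mathcal C_2)}\mathbb E\,d_{\rm H}^2(\hat f,f_0)\ge c_d\min\biggl\{\Bigl(\frac Vn\Bigr)^{2/3},\ p^{1/8}\Bigl(\frac Vn\Bigr)^{3/4}\biggr\}.
$$
*The infima are over all estimators based on $X_1,\dots,X_{2n}$.*

Taking $d=3$ gives the range stated in the introduction. The theorem concerns the worst case over classes, and particular classes may admit faster rates.

**Remark.** When $V=3$, the class $\mathcal C_2$ is a union of two nested families. Its difficulty arises because different parts of a contour can slow down abruptly at different levels, which homotheticity forbids. To arrange this while preserving convexity, we use a function with bounded second derivatives and many evenly spaced critical values, in the spirit of Whitney (1935).

## A Proofs from Section 2

Lemmas 7–9 and the standard results (F1)–(F4) are stated in Appendix D.

Besides members of $\mathcal C$, the sets $K_t(g)$ with $g\in\mathcal F(\mathcal C)$ include the empty set and the sets $\{g=\|g\|_\infty\}$. The latter are decreasing intersections of members of $\mathcal C$, so they create no new traces on a finite set. Hence the class $\mathcal C^+$ of all these sets has VC dimension at most $V+1$.

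*Proof of Theorem 1.* Take the levels and the interpolant $\bar m$ from Lemma 8, applied to $m_f$. Since $K_t(f\wedge g)=K_t(f)\cap K_t(g)$, we have $m_{f\wedge g}(t_j)\ge(1-\delta)m_f(t_j)$ for every $j$. Log-concavity gives $m_{f\wedge g}\ge(1-\delta)\bar m$ everywhere. Therefore
$$
d_{\rm TV}(f,g)=1-\int m_{f\wedge g}\le\delta+Ck^{-2}.\qquad\square
$$

*Proof of Proposition 2.* Let $b:=1/\|m_{\tilde f}\|_\infty$. As $m_F(t)=Bm_{\tilde f}(t+\log B)$, we have $\|m_F\|_\infty=B/b$. By Lemma 7, there is an interval $\Lambda$ of length $R:=10b\log(Bk)$ with $\int_{\Lambda^c}m_F\le k^{-3}$. Let $\Gamma$ be the grid dividing $\Lambda$ into $k\lceil(Bk)^4\rceil$ equal intervals, and let $\Gamma_0\subseteq\Gamma$ be the grid dividing it into $k$ equal intervals.

Put $\delta:=(Bk)^{-8}$. For each $t\in\Gamma$, apply (F1) to the uniform distribution on $K_t(F)$. This splits $\mathcal C^+$ into at most $(Bk)^{CV}$ groups such that, for $L,L'$ in the same group,
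$$
e^{-t}|(L\triangle L')\cap K_t(F)|\le\delta B/b.\tag{2}
$$
If $|K_t(F)|=0$, a single group suffices.

Given $g$, write $q:=g\wedge F$. We claim that there is a set $\Gamma_g\subseteq\Gamma$ of at most $Ck$ points such that

- $m_q\ge1/(ek^5R)$ on $\Gamma_g$;
- the log-affine interpolant of $m_q$ on $\Gamma_g$ has integral at least $\int q-Ck^{-2}$.

If $\|m_q\|_\infty\le1/(k^2R)$, then $\int q\le2k^{-2}$ and we take $\Gamma_g=\emptyset$. Otherwise, apply Lemma 8 to $m_q$, and keep the first and last points of $\Gamma$, if any, in each $[t_{j-1},t_j]$. The first property follows from Lemma 8(i). Between the two points kept in an interval, the new interpolant dominates the old one. The rest of $[t_0,t_J]$ lies outside $\Lambda$ or in one of at most $2J$ grid intervals, and so has $m_F$-mass $O(k^{-3})$. This proves the claim.

Label $g$ by the set $\Gamma_g$ and by the group of $K_t(g)$ for each $t\in\Gamma_g\cup\Gamma_0$. There are at most $\exp\{CkV\log(Bk)\}$ labels, and they define the cells.

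Let $g'$ have the same label as $g$, and write $q':=g'\wedge F$. By (2), $m_{q\wedge q'}\ge(1-Ck^{-2})m_q$ on $\Gamma_g$. Log-concavity of $m_{q\wedge q'}$ then gives $\int q\wedge q'\ge\int q-Ck^{-2}$. By symmetry, $\int|q-q'|\lesssim k^{-2}$.

For the Hellinger bound, put $\Delta:=R/k$ and use
$$
(a^{1/2}-a'^{1/2})^2\le|a-a'|\min\{1,|\log(a/a')|\}.\tag{3}
$$
Since $b\le5p^{1/2}$, it suffices to show that $d_{\rm H}^2(q,q')\lesssim\Delta k^{-2}+k^{-3}$. This is immediate if $\Delta\ge1$, so suppose that $\Delta<1$. The set where $|\log(q/q')|\le2\Delta$ contributes $O(\Delta k^{-2})$.

If $q(x)>e^{2\Delta}q'(x)$, then $q(x)-q'(x)$ is the integral of $e^{-t}$ over $[-\log q(x),-\log q'(x))$. This interval has length greater than $2\Delta$. Each of its points in $\Lambda$ is therefore within $\Delta$ of a point of $\Gamma_0$ that also belongs to it. Integrating over such $x$ gives at most
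$$
\int_{\Lambda^c}m_F+2e\Delta\sum_{t\in\Gamma_0}e^{-t}|K_t(q)\setminus K_t(q')|\lesssim k^{-3}+R\delta B/b\lesssim k^{-3}.
$$
The set where $q'>e^{2\Delta}q$ is treated in the same way. $\square$

## B Proofs from Section 3

*Proof of Proposition 5.* We may assume that $\beta\le1$. Write $\mathcal E(g):=\int(f-e^{2z}g)_+$, noting that $e^{2z}=n^8$.

**Step 1: reduction to a uniform inequality.** Let $\epsilon$ be either $\beta^{2/3}$ or $p^{1/2}\beta$. We will show that, if the sample is drawn from $f$, then with probability at least $1-2/n$,
$$
S(f,g)\le C\epsilon-c\,\mathcal E(g)\qquad\text{for all }g\in\mathcal F_0.\tag{4}
$$
To see that this suffices, couple the data with a sample from $f$ so that the number $N$ of disagreements has mean $n\,d_{\rm TV}(f,f_0)$. For the actual data, (4) then holds with $2N/n$ added to the right-hand side. By antisymmetry of $S$ and the definition of $\tilde f_n$,
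$$
-S(f,\tilde f_n)\le\max_gS(\tilde f_n,g)\le\max_gS(f,g)\le C\epsilon+2N/n.
$$
Taking $g=\tilde f_n$ in (4) gives $\mathcal E(\tilde f_n)\lesssim\epsilon+N/n$. Since $\mathcal E\le1$ and $1/n\le\epsilon$, the proposition follows.

From now on $X\sim f$. Let $T:=-\log f(X)+\zeta$, where $\zeta$ is an independent standard exponential variable, and put $D_g:=T+\log g(X)$. Augment each observation in this way, and write $P$ and $P_n$ for the resulting law and empirical distribution. Because $D_g\ge\log(g/f)(X)$,
$$
S(f,g)\le P_n(D_g>z)-P_n(D_g<-z).
$$
Direct integration and Markov's inequality give
$$
P(D_g<-2z)=\mathcal E(g),\qquad P(D_g\ge z/2)\le2e^{-z/4}=2/n.\tag{5}
$$
By (F2), it is now enough to construct events $G_g^+$ and $G_g^-$ such that

(a) $\{D_g>z\}\subseteq G_g^+$ and $G_g^-\subseteq\{D_g<-z\}$;

(b) as $g$ varies, each family has at most $e^{Cn\epsilon}$ traces on any $2n$ observations;

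(c) $2P(G_g^+)-\frac12P(G_g^-)\le C\epsilon-c\,\mathcal E(g)$.

**Step 2: the case $\epsilon=p^{1/2}\beta$.** By Lemma 7, there is an interval $\Lambda$ of length $O(p^{1/2}\log n)$ with $P(T\notin\Lambda)\le1/n$. Set
$$
G_g^+:=\{T\notin\Lambda\}\cup\{X\in K_{\lceil T\rceil-z}(g)\},\qquad
G_g^-:=\{T\in\Lambda,\ X\notin K_{\lceil T\rceil+z}(g)\}.
$$
Property (a) is clear. Only $O(p^{1/2}\log n)$ contours of $g$ are involved, so (b) follows from (F1). On $\{T\in\Lambda\}$, the event $G_g^+$ implies $D_g\ge z/2$, and $D_g<-2z$ implies $G_g^-$. Hence (c) follows from (5).

**Step 3: segments and probes.** For the rest of the proof, $\epsilon=\beta^{2/3}$ and $k:=\lceil2\beta^{-1/3}\rceil$. Augment each observation further as in Lemma 9. On the exceptional event, which has probability $O(k^{-2})=O(\epsilon)$, we declare that $G_g^+$ occurs and $G_g^-$ does not.

Every other observation comes with one of the $J\lesssim k$ intervals $I=[t_{j-1},t_j]$ and an affine map $x:I\to\mathbb R^p$ such that $X=x(T)$. We call the pair $(I,x)$ its *segment*, and write $P_*$ for probability conditional on the segment. Let $\ell:=|I|$ and $h:=\ell/1000$. Under $P_*$, the density of $T$ lies between $1/(e\ell)$ and $e/\ell$. For $t\in I$, define
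$$
w(t):=-\log g(x(t)),\qquad D(t):=t-w(t).
$$
Then $w$ is convex and lower semi-continuous, $D$ is concave, and $D_g=D(T)$.

Let $\Gamma\subset I$ consist of the grid of spacing $h/12$, including both endpoints, together with the points at distance $\ell2^{-i}$ from an endpoint for $1\le i\le\log_2(2n)$. The *test levels* are the numbers $t+2z$ and $t-z/2$ with $t\in\Gamma$. The *probes* are the points of $I$ that lie in
$$
\Gamma\ \cup\ \{t-\ell2^{-i}:t\in\Gamma,\ 0\le i\le\log_2(1000+\ell)\}\ \cup\ (T+h\mathbb Z).
$$
The *record* of $g$ at this observation lists, for each probe $u$ and each test level $s$, whether $w(u)\le s$. Equivalently, it lists whether $x(u)\in K_s(g)$.

Over all $J$ intervals there are $O(k\log n)$ test levels, and they are non-random. By Lemmas 7 and 8, $\ell\lesssim p^{1/2}\log k$. As $p\le e^n$, each observation has $O(n^2)$ probes. By (F1), the records at any $2n$ observations take at most $\exp(CkV\log^2n)\le e^{Cn\epsilon}$ joint values as $g$ varies. Our events will depend on $g$ only through its record, so (b) will hold.

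We will also show that, on every segment,
$$
2P_*(G_g^+)-\tfrac12P_*(G_g^-)\le CP_*(D_g\ge z/2)-cP_*(D_g<-2z)+C/n.\tag{6}
$$
Integrating (6) and using (5) then gives (c).

The record determines the sets
$$
\Pi^+:=\{t\in\Gamma:D(t)\ge z/2\},\qquad\Pi^-:=\{t\in\Gamma:D(t)\ge-2z\},
$$
which do not depend on $T$. We distinguish three cases, giving the empty set diameter zero.

*Case 1: $\operatorname{diam}\Pi^+\ge h/12$.* Declare that $G_g^+$ occurs and $G_g^-$ does not. Property (a) is trivial. By concavity, $P_*(D_g\ge z/2)\ge1/(12000e)$, which gives (6).

*Case 2: $\operatorname{diam}\Pi^+<h/12$ and $\operatorname{diam}\Pi^-\ge h$.* Here $D\le z$ throughout $I$. Indeed, if $D(t)>z$, then $D\ge z/2$ on $\frac56t+\frac16\operatorname{conv}\Pi^-$. This closed interval has length at least $h/6$, which would put us in Case 1. We therefore declare that $G_g^+$ does not occur.

Let $G_g^-$ be the event that a point of $\Gamma\setminus\Pi^-$ lies between $T$ and $\Pi^-$. By concavity, $D(T)<-2z$ on this event, so (a) holds.

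If $u'<u$ are consecutive points of $\Gamma$, then the dyadic points ensure that
$$
u-t_{j-1}\le2(u'-t_{j-1})+\ell/n.
$$
The corresponding inequality holds at the right endpoint. Since $D\ge-2z$ on $\operatorname{conv}\Pi^-$, it follows that
$$
P_*(D_g<-2z)\le2e^2P_*(G_g^-)+2e/n.
$$
This gives (6).

*Case 3: $\operatorname{diam}\Pi^+<h/12$ and $\operatorname{diam}\Pi^-<h$.* Now $\{D\ge-2z\}$ is an interval of length less than $2h$, possibly empty. The danger is that $g$ has a narrow peak at the observation.

Call $t\in(T+h\mathbb Z)\cap I$ *attainable* if $t+\log g'(x(t))\ge-z$ for some $g'\in\mathcal F_0$ with the same record as $g$. Let $G_g^+$ be the event that $T$ is attainable, and let $G_g^-$ be its complement. Taking $g'=g$ shows that (a) holds.

The set of attainable points depends on $T$ only through $T+h\mathbb Z$. Given this lattice, each of its $1000$ points in $I$ has conditional probability at most $e/1000$. We show in Step 4 that at most $19$ of them are attainable. Hence $P_*(G_g^+)\le19e/1000$, so the left-hand side of (6) is at most $-1/4$ and (6) holds.

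**Step 4: the record locates a narrow peak.** Suppose for a contradiction that $t$ and $t'\ge t+19h$ are both attainable. Let $w$ and $w'$ now denote the convex functions of the two witnesses, and put $D(u):=u-w(u)$. The witnesses have the same record, which falls under Case 3, and
$$
w(t)\le t+z,\qquad w'(t')\le t'+z.
$$
Since $D(t)\ge-z$ and $D(t+2h)<-2z$, concavity gives
$$
w(u)>u+3z\qquad\text{for }u\in I\text{ with }u\ge t+4h.\tag{7}
$$
For $s\ge t$, define
$$
\rho(s):=\max\{u\in I:w(u)\le s+2z\},\qquad y(s):=s-\rho(s).
$$
Convexity of $w$ makes $\rho$ concave. Thus $y$ is convex, and $y(t)\le0$.

Choose $a_1,a_2\in\Gamma$ with $a_1-t\in[5h,6h]$ and $a_2-t\in[18h,19h]$. By (7), either $\rho(a_1)<t+4h$ or $\rho(a_1)<a_1-z$. Also $\rho(a_1)\ge t$. Therefore $\min(h,z)\le y(a_1)\le6h$, and convexity gives
$$
y(a_2)\ge3y(a_1).\tag{8}
$$

Choose $\eta=\ell2^{-i}\in[y(a_1),2y(a_1))$. Then $0\le i\le\log_2(1000+\ell)$, so $u_1:=\max(t,a_1-\eta)$ and $u_2:=a_2-\eta$ are probes. As $u_1\in[t,\rho(a_1)]$, we have $w(u_1)\le a_1+2z$. The records agree, so $w'(u_1)\le a_1+2z$ as well.

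Write $a_2=(1-\lambda)a_1+\lambda t'$ with $\lambda\in[0,1]$, and let $u_*:=(1-\lambda)u_1+\lambda t'$. Convexity gives $w'(u_*)\le a_2+2z$. Moreover $u_1\le a_1\le u_2\le u_*$, so $w'(u_2)\le a_2+2z$. Using the records again, $w(u_2)\le a_2+2z$. Hence $y(a_2)\le\eta<2y(a_1)$, contradicting (8). $\square$

*Proof of Theorem 3.* Assume that $\beta\le1$, since otherwise the bounds are trivial. Fix $f\in\mathcal F_0$ and condition on the first half of the sample. Let $g$ represent the cell containing $f$, and put $q:=g\wedge F$ and $\mathcal E:=\int(f-F)_+$.

Each $k$ chosen below satisfies $\log k\lesssim\log n$. By Proposition 2, the list then has at most $\exp(CkV\log n)$ members, and
$$
\int|q-f|\lesssim k^{-2}+\mathcal E,\qquad
d_{\rm H}^2(q,f)\lesssim\min\Bigl\{\frac1{k^2},\frac{p^{1/2}\log n}{k^3}\Bigr\}+\mathcal E.
$$
Normalising $q$ at most doubles its $L^1$ and Hellinger distances from $f$.

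For (i), combine (F3) with Proposition 5 to get
$$
\mathbb E\,d_{\rm TV}(\hat f_n,f_0)\lesssim d_{\rm TV}(f,f_0)+\beta^{2/3}+k^{-2}+(k\beta)^{1/2}.
$$
Take $k=\lceil2\beta^{-1/5}\rceil$, and then the infimum over $f\in\mathcal F_0$.

For (ii), the risk of a fixed estimator is continuous in $f_0$ with respect to total variation. We may therefore assume that $f_0=f\in\mathcal F_0$. Then
$$
\mathbb E\,d_{\rm H}^2(\check f_n,f_0)\lesssim\min\{\beta^{2/3},p^{1/2}\beta\}+\min\Bigl\{\frac1{k^2},\frac{p^{1/2}\log n}{k^3}\Bigr\}+\frac{k\beta}{\log n}.
$$
If $p\ge\beta^{-2/3}$, then $k=\lceil2\beta^{-1/3}\rceil$ gives the bound $\beta^{2/3}$. Otherwise $p^{1/2}\beta\le p^{1/8}\beta^{3/4}$, and $k=\lceil2(p^{1/2}\beta^{-1}\log^2n)^{1/4}\rceil$ gives the bound $p^{1/8}\beta^{3/4}$. In each case this is the smaller of the two terms in the statement. $\square$

## C Proofs from Section 4

*Proof of Theorem 6.* In this proof, constants may depend on $d$.

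**Step 1: densities from height functions.** Let $r:=p-d-1$. We use one of two choices of a scale $b$ and sets $A_t\subset\mathbb R^r$:
$$
\text{(I)}\quad b=1,\ A_t=[0,1]^r;\qquad\qquad
\text{(II)}\quad b=(r+1)^{1/2},\ A_t=[0,1+t/b^2]^r.
$$
When $r=0$ we interpret $|A_t|$ as $1$. In both cases, $\kappa(t):=e^{-t}|A_t|$ lies in $[e^{-3/2},1]$ for $t\in[0,b]$, and $\int_0^\infty\kappa\le eb$. For (II), these facts follow from $x-x^2/2\le\log(1+x)\le x$ and Stirling's formula.

Let $Q\subset\mathbb R^d$ be a box with side lengths in $[1,3]$. Let $H:Q\times[0,1]\to[1,C]$ be continuous and concave, with slope in $[1,3]$ in its last argument. For $t\ge0$, define
$$
L_t:=\bigl\{(y,x_0)\in Q\times\mathbb R:0\le x_0\le H\bigl(y,\min(t/b,1)\bigr)\bigr\}\times A_t.
$$
The set $\{(x,t):t\ge0,\ x\in L_t\}$ is closed and convex. Hence
$$
f_H(x):=Z^{-1}\exp\bigl(-\inf\{t\ge0:x\in L_t\}\bigr),\qquad Z:=\int_0^\infty e^{-t}|L_t|\,dt\asymp b,
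$$
belongs to $\mathcal F_p$ and has contours $L_t$.

Consider two such functions $H,H'$. Suppose that they agree outside the interior of a box $E\times I$, and have the same integral over $y$ for every value of the last argument. They then share the same $Z$. Suppose also that $|H-H'|\le\delta\le1/10$, and that $|H-H'|\gtrsim\delta$ on a fixed fraction of the box. We claim that
$$
d_{\rm TV}(f_H,f_{H'})\asymp|E||I|\delta,\qquad
d_{\rm H}^2(f_H,f_{H'})\asymp|E||I|\delta\min(1,b\delta).\tag{9}
$$

To see this, compare the times at which $(y,x_0)$ enters the first factor of $L_t$ under $H$ and under $H'$. By the slope bounds, these times differ only on a set of measure $O(|E||I|)$, and there they lie in $[0,b]$. They differ by at most $b\delta$, and by at least $cb\delta$ on a set of measure at least $c|E||I|$.

Fix a point with entrance times $u<u'$, and integrate the unnormalised densities over the last $r$ coordinates. Their $L^1$ distance is $\int_u^{u'}\kappa\asymp u'-u$. By (3), their squared Hellinger distance is at most $(u'-u)\min(1,u'-u)$. For the reverse bound, put $\bar u:=(u+u')/2$. On $A_{\bar u}$ their log-ratio is at least $(u'-u)/2$, and the larger of the two has integral
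$$
\int_u^{\bar u}\kappa+\kappa(\bar u)\gtrsim1+u'-u.
$$
Their squared Hellinger distance is therefore also at least $c(u'-u)\min(1,u'-u)$. Integrating over $(y,x_0)$ and dividing by $Z$ proves (9).

Since $H\ge1$, we also have $d_{\rm H}^2(f_H,f_{H'})\le\int|f_H-f_{H'}|\le\delta$.

Fix a smooth function $\chi$, compactly supported in $(0,1)^d$, that satisfies $\|\chi\|_\infty=1$ and is odd under $y_1\mapsto1-y_1$. Write $\chi_E$ for its affine copy on a box $E$.

We will use the following observation twice. A union of $2^v$ nested families has at most $2^v(N+1)$ traces on $N$ points, so its VC dimension is at most $3v$.

**Step 2: total variation.** Use choice (I), with $Q=[0,1]^d$ and $k:=\lceil(n/V)^{1/5}\rceil$. The assumption on $n$ gives $k^d\ge V$. We can therefore cut $Q$ into $v$ congruent boxes with all sides at least $1/k$, where $V\lesssim v\le V/3$.

Let $\chi_0$ be smooth and compactly supported in $(0,1)$, with $\|\chi_0\|_\infty=1$. Put $\delta:=c_0k^{-2}$. For signs $\omega_{E,j}\in\{-1,1\}$, set
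$$
H_\omega(y,s):=d+2-\|y\|^2+2s-\frac{s^2}4+\delta\sum_E\sum_{j=0}^{k-1}\omega_{E,j}\,\chi_E(y)\chi_0(ks-j).
$$
The perturbation has second derivatives of order $c_0$. For small $c_0$, each $H_\omega$ therefore meets the conditions of Step 1.

Let $\mathcal C_1$ be the class of all the resulting contours. A given contour depends on the signs for at most one value of $j$. It is thus also a contour for a sign array that is constant in $j$. Hence $\mathcal C_1$ is a union of $2^v$ nested families, and has VC dimension at most $V$.

Each sign affects the density only on its own region, namely where $y\in E$ and $x_0$ lies between the heights at $s=j/k$ and $s=(j+1)/k$. These regions are disjoint up to null sets and do not depend on $\omega$. By (9), changing one sign gives
$$
d_{\rm TV}\asymp\frac{\delta}{kv},\qquad d_{\rm H}^2\asymp\frac{\delta^2}{kv}\lesssim\frac1n.
$$
There are $kv$ signs, so (F4) gives a lower bound of order $\delta\asymp(V/n)^{2/5}$.

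**Step 3: a function with many plateaus.** Now use choice (II), so that $b\asymp p^{1/2}$. Let $k=8^L$ be the smallest power of $8$ that is at least
$$
k_*:=\min\{(n/V)^{1/3},(bn/V)^{1/4}\}.
$$
For an integer $a=\sum_{i=0}^{L-1}a_i2^i$ with binary digits $a_i$, put $\theta_a:=8^{-L}\sum_ia_i8^i$. If passing from $a$ to $a+1$ switches on digit $i$, then $0<\theta_{a+1}-\theta_a\le8^{i-L}$. This happens $2^{L-i-1}$ times, so
$$
\sum_a(\theta_{a+1}-\theta_a)^{1/2}\le\frac12\sum_{l\ge1}2^{-l/2}<2.
$$

Lay out $2^L$ intervals of length $2^{-L}$, separated by gaps of lengths $(\theta_{a+1}-\theta_a)^{1/2}$. Together with the gaps they fill an interval $[0,\ell_0]$ with $\ell_0\in[1,3]$. Let $\theta$ equal $\theta_a$ on the $a$th interval, and let it cross each gap by a rescaled copy of a fixed smooth step. The choice of gap lengths gives $\|\theta''\|_\infty\lesssim1$.

On $Q:=[0,\ell_0]^3\times[0,1]^{d-3}$, define
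$$
\tau(y):=\tfrac14+\tfrac12\{\theta(y_1)+2\theta(y_2)+4\theta(y_3)\}.
$$
This function has bounded second derivatives. It is constant on each of $k$ boxes of volume $1/k$, which we call *plateaus*. By uniqueness of base-$8$ expansions, its values on the plateaus are the distinct numbers $\frac14+\frac j{2k}$, for $j=0,\dots,k-1$.

**Step 4: Hellinger loss.** A plateau can be cut into as many as $ck^{(d-2)/2}$ congruent boxes with all sides at least $k^{-1/2}$. Moreover,
$$
k^{(d-2)/2}\ge(n/V)^{(d-2)/8}\ge V.
$$
We may thus cut every plateau in the same way into $v$ such boxes $E$, where $V\lesssim v\le V/3$.

Put $\delta:=1/(10k)$ and $\xi_\omega:=\delta\sum_E\omega_E\chi_E$, with one sign for each of the $kv$ boxes. The second derivatives of $\xi_\omega$ are bounded. Writing $u:=s-\tau(y)$, set
$$
H_\omega(y,s):=C_1-C_2\|y\|^2+\min\{u,\ 3u,\ 2u-\xi_\omega(y)\}.
$$
For large $C_2$ this is a minimum of three concave functions. Its slope in $s$ lies in $[1,3]$, and $H_\omega\ge1$ for large $C_1$.

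The last term equals $2u-\max\{|u|,\xi_\omega(y)\}$. Changing $\omega_E$ therefore changes $H_\omega$ only for $y\in E$, and there by
$$
(\delta|\chi_E(y)|-|s-\tau(y)|)_+
$$
in absolute value. The integral over $y$ is preserved, because $\chi_E$ is odd and $\tau$ is constant on $E$.

The windows $|s-\tau|\le\delta$ belonging to different plateaus are disjoint. Each contour thus depends on the signs in at most one plateau, and is also a contour for a sign array that repeats in every plateau. The class $\mathcal C_2$ of all contours is again a union of $2^v$ nested families.

Apply (9) with $|E|=1/(kv)$ and $|I|=2\delta$. Since $k\asymp k_*$, changing one sign gives
$$
d_{\rm H}^2\asymp\frac{\min(1,b/k)}{vk^3}\asymp\frac1n.
$$
By (F4), the minimax risk is at least a constant multiple of
$$
\frac{kv}n\asymp\min\biggl\{\Bigl(\frac Vn\Bigr)^{2/3},\ p^{1/8}\Bigl(\frac Vn\Bigr)^{3/4}\biggr\}.\qquad\square
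$$

## D Auxiliary lemmas

**Lemma 7.** *The profile $m_q$ is upper semi-continuous and log-concave, and $\int m_q=\int q$. If $m\in\mathcal F_1$ has mode $t_*$ and $b:=1/\|m\|_\infty$, then*
$$
m(t)\le b^{-1}e^{1-|t-t_*|/b}.
$$
*If $m=m_f$ for some $f\in\mathcal F_p$, then $b\le5p^{1/2}$.*

*Proof.* The function $t\mapsto|K_t(q)|$ is increasing and right-continuous. Log-concavity of $q$ gives $K_{(1-\lambda)s+\lambda t}(q)\supseteq(1-\lambda)K_s(q)+\lambda K_t(q)$. The Brunn–Minkowski inequality now shows that $m_q$ is log-concave, and Fubini's theorem gives its integral.

If $m(t)=e^{-a}/b$ with $a>0$, then integrating the log-affine interpolant between $t_*$ and $t$ gives
$$
1\ge\frac{|t-t_*|}b\cdot\frac{1-e^{-a}}a\ge\frac{|t-t_*|}{b(1+a)}.
$$
This is the tail bound, and the case $a=0$ is immediate.

Finally, $m_f$ is the density of $-\log f(X)+\zeta$, where $X\sim f$ and $\zeta$ is an independent standard exponential variable. Fradelizi, Madiman and Wang (2016) prove that $\operatorname{Var}\log f(X)\le p$ for every log-concave $f$. A density bounded by $1/b$ has variance at least $b^2/12$, so $b^2\le12(p+1)$. $\square$

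**Lemma 8.** *Let $m$ be an upper semi-continuous, log-concave function on $\mathbb R$ with $0<\int m<\infty$, and let $k\ge2$ be an integer. There exist $t_0<\dots<t_J$, with $J\lesssim k$, such that*

*(i) $m\ge e^{-1}k^{-3}\|m\|_\infty$ on $[t_0,t_J]$, and $t_J-t_0\lesssim(\log k)\int m/\|m\|_\infty$;*

*(ii) $m$ varies by a factor of at most $e$ on each $[t_{j-1},t_j]$;*

*(iii) the log-affine interpolant $\bar m$ of $m$ at these points, set to zero outside $[t_0,t_J]$, satisfies $\int(m-\bar m)\lesssim k^{-2}\int m$.*

*Proof.* Rescale so that $\int m=\|m\|_\infty=m(0)=1$. By symmetry it suffices to treat $t\ge0$. Let $\phi:=-\log m$, $i_0:=\lceil3\log k\rceil$ and $s_0:=0$. For $1\le i\le i_0$, let $s_i:=\max\{t:\phi(t)\le i\}$. Lemma 7 gives $s_i\le i+1$. The mass beyond $s_{i_0}$ is at most $\int_0^\infty\min(k^{-3},e^{1-t})\,dt\lesssim k^{-2}$.

On a non-degenerate interval $[s_{i-1},s_i]$, the function $\phi$ is continuous, convex and increasing, with values in $[i-1,i]$. Rescale this interval to have length one. The graph then has length at most $2$ and total turning angle at most $\pi/2$.

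Cut the graph into $N_i:=\lceil ke^{-i/3}\rceil$ arcs of equal length. The area between an arc and its chord is at most its squared length times its turning angle. These areas therefore sum to at most $2\pi/N_i^2$. Undoing the rescaling, the interval contributes at most
$$
2\pi(i+1)e^{1-i}N_i^{-2}\lesssim(i+1)e^{-i/3}k^{-2}
$$
to $\int(m-\bar m)$. Summing over $i$ proves (iii). Properties (i) and (ii) hold by construction, and $\sum_iN_i\lesssim k$. $\square$

**Lemma 9.** *Let $f\in\mathcal F_p$, and let $(X,T)$ have density $e^{-t}\mathbf 1\{x\in K_t(f)\}$. Take the levels from Lemma 8 for $m_f$. On an enlarged probability space, outside an exceptional event of probability $O(k^{-2})$, we have $X=x(T)$ for a random index $j$ and a random affine map $x:[t_{j-1},t_j]\to\mathbb R^p$. Given $j$ and $x$, the density of $T$ is proportional to $\bar m$ on $[t_{j-1},t_j]$.*

*Proof.* Write $K_t:=K_t(f)$. Let $Y$ be uniform on $K_{t_{j-1}}$, and let $\Xi$ be the Brenier map taking its law to the uniform distribution on $K_{t_j}$. For $t=(1-\lambda)t_{j-1}+\lambda t_j$, put
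$$
x(t):=(1-\lambda)Y+\lambda\Xi(Y)\in K_t.
$$
We use the Jacobian estimate for displacement interpolation (McCann, 1997), which rests on $\det\{(1-\lambda)I+\lambda\nabla\Xi\}\ge(\det\nabla\Xi)^\lambda$. It shows that $x(t)$ has a density bounded by
$$
|K_{t_{j-1}}|^{\lambda-1}|K_{t_j}|^{-\lambda}=e^{-t}/\bar m(t).
$$
Draw $T$ from the sub-probability density $\bar m$, let $j$ be the index of its interval, and draw $Y$ independently of $T$ given $j$. The resulting measure of $(x(T),T)$ is dominated by the law of $(X,T)$, and has mass $\int\bar m\ge1-Ck^{-2}$. Assign the remaining mass to the exceptional event. $\square$

We have also used the following standard results.

**(F1)** A class of VC dimension $V\ge1$ has at most $(N+1)^V$ traces on $N$ points. For any probability measure $P$ and $\delta\in(0,1)$, it can be split into at most $(C/\delta)^{CV}$ groups, within each of which $P(A\triangle A')\le\delta$ (Haussler, 1995).

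**(F2)** Suppose that a countable class of events has at most $N$ traces on any $2n$ points. With probability at least $1-1/n$, every event $A$ in the class satisfies
$$
P_n(A)\le2P(A)+\frac{C\log(nN)}n,\qquad P(A)\le2P_n(A)+\frac{C\log(nN)}n
$$
(Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F3)** Given densities $g_1,\dots,g_N$ and $n$ independent observations from $f_0$, one can select $\hat g$ so that
$$
\mathbb E\,d_{\rm TV}(\hat g,f_0)\lesssim\min_id_{\rm TV}(g_i,f_0)+\{\log(2N)/n\}^{1/2}
$$
(Devroye and Lugosi, 2001, Chapter 6). One can also select $\check g$ so that
$$
\mathbb E\,d_{\rm H}^2(\check g,f_0)\lesssim\min_id_{\rm H}^2(g_i,f_0)+\log(2N)/n
$$
(Birgé, 2006).

**(F4)** (Assouad's lemma; see Tsybakov, 2009, Chapter 2.) Let $f_\omega$, for $\omega\in\{-1,1\}^N$, be densities and let $R_1,\dots,R_N$ be disjoint sets. Suppose that $f_\omega$ depends only on $\omega_i$ on $R_i$, and does not depend on $\omega$ outside these sets. Suppose that changing one sign incurs a squared Hellinger distance of at most $\min(1,C_0/n)$, and a loss of at least $\alpha$, where the loss is $d_{\rm TV}$ or $d_{\rm H}^2$. Then the minimax risk from $2n$ observations is at least $cN\alpha$, with $c>0$ depending only on $C_0$.
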